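\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The least sample size for concentration of a log-concave random polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every centered log-concave distribution on $\R^d$, $d\geq 2$, and $0<\eps<1/2$, at least $(c/\eps)^{(d+1)/2}\log(1/\eps)$ independent points are needed before their convex hull is likely to lie within relative error $\eps$ of its expectation, or of any other fixed convex body. This is sharp up to the universal constant $c$. When the fixed body may be chosen freely, we identify the optimal $c$, as $d\to\infty$ and $\eps\to0$, with the value of a variational problem for Stein kernels. It is less than $0.36$, whereas the Euclidean ball gives $1/2$.
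\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^d$ whose common distribution $\mu$ has a log-concave density and is centered, i.e. has mean $0$. Write $P_n=\mathrm{conv}\{X_i\}_1^n$, and let $\E P_n$ be the expected convex hull, whose support function is $\theta\mapsto\E\max_{i\leq n}\ip{\theta}{X_i}$.

Fresen and Vitale \cite{FV}, refining the multivariate Gnedenko law of \cite{Fr}, showed that for $\eps\in(0,1/2)$ and $n\geq\exp(7d\eps^{-1}\log\eps^{-1})$ the inclusions
\begin{equation}\label{FV}
(1-\eps)\E P_n\subseteq P_n\subseteq(1+\eps)\E P_n
\end{equation}
hold with probability at least $1-3n^{-\eps/4}$. A statement covering all $\mu$ must be exponential in $1/\eps$, as the exponential distribution on the line shows. Particular measures do much better. For the uniform measure on a smooth convex body of positive curvature, the Hausdorff distance from $P_n$ to the body has order $(\log n/n)^{2/(d+1)}$ \cite{Ba}. We ask how far the sample size can be reduced by any choice of $\mu$, even one depending on $\eps$, and whether it helps to replace $\E P_n$ by another body.

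Let $N(\mu,\eps)$ be the least $n\geq d+1$ for which (\ref{FV}) has probability at least $1/2$. Let $M(\mu,\eps)$ be the least $n$ for which some convex body $K$ satisfies
\begin{equation}\label{free}
\Prob\{(1-\eps)K\subseteq P_n\subseteq K\}\geq1/2.
\end{equation}
Taking $K=(1+\eps)\E P_n$ shows that $N(\mu,\eps)\geq M(\mu,2\eps)$ for $\eps<1/2$. We write $N_d(\eps)$ and $M_d(\eps)$ for the minima over all centered log-concave $\mu$ on $\R^d$.

Two kinds of lower bound are known. For the uniform measure on a fixed convex body, Schneider \cite{Sch} proved that the expected deficit in mean width is at least $an^{-2/(d+1)}$, where $a>0$ depends on the body. In high dimensions, exponential lower bounds come from half-space depth, see \cite{BGP}. In particular, Pafis \cite[Theorem 1.3]{Pa} shows that for every centered convex body $K$, some point of $(1-\eps)K$ is unlikely to be captured by fewer than about $\exp(c(1-\eps)^2d)$ uniform points. Here the base of the exponential stays bounded as $\eps\to0$.

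We determine $N_d(\eps)$ and $M_d(\eps)$ up to a factor $C^d$ for all $d\geq2$ and $\eps<1/2$, and $M_d(\eps)$ up to a factor $e^{o(d)}$ as $d\to\infty$ and $\eps\to0$. At the first level of precision the Euclidean ball is optimal. At the second it loses by an exponential factor. For small fixed $\eps$ and large $d$ it even loses to a polytope, the permutohedron.

The lower bounds use the gradient of the logarithmic Laplace transform as a change of variables, an idea of Klartag \cite{Kl}; see \cite{GP} for a recent application to half-space depth. The functions $\psi_s$ below are the $L^s$-support functions of \cite{BMR}. We also use Fathi's observation \cite{Fa} that moment measures \cite{CK} carry Stein kernels. The link between moment measures and inverse Santal\'o inequalities appears in \cite{Go}, and the pairing of caps of a body with caps of its polar is used in \cite{NNR}.

\section{Main results}

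\begin{theorem}\label{order}
There are universal constants $c,C>0$ such that for all $d\geq2$ and $\eps\in(0,1/2)$,
\[
\left(\frac{c}{\eps}\right)^{(d+1)/2}\log\frac1\eps\leq N_d(\eps)\leq\left(\frac{C}{\eps}\right)^{(d+1)/2}\log\frac1\eps .
\]
The same bounds hold for $M_d(\eps)$.
\end{theorem}

Let $Y$ be a square integrable random vector in $\R^m$. By a \emph{Stein kernel} for $Y$ we mean an integrable random positive definite matrix $\tau$, on the same probability space, such that
\begin{equation}\label{stein}
\E\ip{Y}{\nabla u(Y)}=\E\,\mathrm{tr}\left(\tau\nabla^2u(Y)\right)
\end{equation}
for all smooth $u$ with bounded first and second derivatives. This forces $\E Y=0$. Define
\begin{equation}\label{kappa}
\kappa=\frac1{4\pi e}\inf\exp\left(\frac1m\E\left[2V(Y)-\log\det\tau\right]\right),
\end{equation}
where the infimum runs over all $m\geq1$, all such pairs $(Y,\tau)$, and all log-concave probability densities $e^{-V}$ on $\R^m$. The density $e^{-V}$ need not be that of $Y$.

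If $\mu$ has density $e^{-W}$, its volume product is $\mathcal V(\mu)=\int e^{-W^*}$, where $W^*$ is the Legendre transform. We identify a convex body $K$ with its uniform measure, so that $\mathcal V(K)=d!\,|K||K^\circ|$. Let $\beta$ be the largest number such that $\mathcal V(\mu)\geq\beta^d$ for all $d$ and all log-concave $\mu$ on $\R^d$, centered or not. The functional Bourgain--Milman inequality states that $\beta>0$, see \cite{KM,FM1,FM2}. Let $B^d$ denote the Euclidean unit ball.

\begin{theorem}\label{sharp}
We have $\beta/(4\pi)\leq\kappa<0.36$. As $d\to\infty$ and $\eps\to0$, with no relation imposed between them,
\begin{align*}
M_d(\eps)&=\left(\frac{\kappa+o(1)}{\eps}\right)^{(d+1)/2}\log\frac1\eps,\\
M(B^d,\eps)&=\left(\frac{1/2+o(1)}{\eps}\right)^{(d+1)/2}\log\frac1\eps .
\end{align*}
With $N$ in place of $M$, both upper bounds remain valid, and both lower bounds remain valid in the range $d\geq\eps^{-2}$.
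\end{theorem}

For each $r>\kappa$ and each large $d$, the proof gives a single convex body that achieves the constant $r$ for all small $\eps$. Thus the ball also fails to minimize $M$ as $\eps\to0$ in every sufficiently large fixed dimension.

We do not know $\kappa$ in closed form. Mahler's conjecture for general convex bodies implies $\beta=e$ \cite{FM2}, and a proof of that conjecture is given in the preprint \cite{OA}. Granting it, $0.216<\kappa<0.36$. None of our proofs depends on this.

The next result is a lower bound adapted to the individual measure.

\begin{theorem}\label{mahler}
Let $\mu$ be a centered log-concave probability measure on $\R^d$, let $\eps\in(0,1)$, and put $\eta=-\log(1-\eps)$. Then
\[
M(\mu,\eps)\geq\frac16\,\mathcal V(\mu)^{1/2}(4\pi\eta)^{-d/2}.
\]
The same bound holds for $N(\mu,\eps)$ provided $\eps\leq c$ and $d\geq\eps^{-2}$, where $c>0$ is universal.
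\end{theorem}

Among centered bodies the ball has the largest volume product, which suggests looking for a body of smaller volume product that attains this bound. Let $\Pi_d$ be the regular $d$-dimensional permutohedron, centered at the origin.

\begin{theorem}\label{perm}
We have
\[
\lim_{\eps\to0}\limsup_{d\to\infty}\left|\eps N(\Pi_d,\eps)^{2/d}-\frac{e}{2\pi}\right|=0,
\]
and the same holds with $M$ in place of $N$.
\end{theorem}

With the limits in this order, the permutohedron needs only $(e/\pi+o(1))^{d/2}$ times as many points as the ball.

\section{Notation}

The symbol $|\cdot|$ denotes both volume and the Euclidean norm, and $c,C,C_1,\ldots$ denote positive universal constants. Convex functions are taken to be lower semicontinuous. For a convex body $K$ with $0\in\mathrm{int}(K)$ we write $h_K$, $\|\cdot\|_K$ and $K^\circ$ for its support function, Minkowski functional and polar. The \emph{$t$-caps} of $K$ are the sets
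\[
K(\theta,t)=\{y\in K:\ip{\theta}{y}\geq(1-t)h_K(\theta)\},\qquad\theta\neq0.
\]

Let $\sigma$ be a log-concave probability measure supported in $K$. Put
\[
\Lambda(x)=\log\int e^{\ip xy}d\sigma(y),\qquad\psi_s(x)=\Lambda(sx)/s\quad(s>0).
\]
The tilted measure $d\sigma_x(y)=e^{\ip xy-\Lambda(x)}d\sigma(y)$ has mean $\nabla\Lambda(x)$ and covariance $\nabla^2\Lambda(x)$. Its relative entropy with respect to $\sigma$ is $I(x)=\ip{x}{\nabla\Lambda(x)}-\Lambda(x)$. The function $s\mapsto I(sx)$ is nonnegative and increasing, and
\begin{equation}\label{deriv}
\partial_s\psi_s(x)=I(sx)/s^2 .
\end{equation}
If every $t$-cap of $K$ has $\sigma$-mass at least $e^{-L}$, then
\begin{equation}\label{squeeze}
(1-t)h_K-L/s\leq\psi_s\leq h_K .
\end{equation}

We use the following known facts. In the first three, $X$ has a log-concave density $f$ on $\R^d$.
\begin{itemize}
\item[(a)] If $\E X=0$, then $\sup f\leq e^df(0)$ \cite{Fra}.
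\item[(b)] If $\E X=0$ and $X$ has identity covariance, then $f\leq2^{8d}d^{d/2}$, $f>0$ on $\frac19B^d$, and $\Prob\{\ip\theta X\geq a\}\leq e^{1-a}$ whenever $|\theta|=1$ \cite[Section 5]{LV}.
\item[(c)] $\mathrm{Var}(\log f(X))\leq d$. This is due to Nguyen and to Wang, see \cite{FMW}.
\item[(d)] Let $\psi:\R^d\to\R$ be convex, let $\xi$ have density $e^{-\psi}/Z$, and put $Y=\nabla\psi(\xi)$. Then $\log Z-\log\int e^{-V^*}\geq\E[\psi^*(Y)-V(Y)]$ for every log-concave density $e^{-V}$ \cite[Theorem 8]{CK}.
\item[(e)] An i.i.d. sample in $\R^d$ of size at least $Cdp^{-1}\log(2/p)$ meets all closed half-spaces of mass at least $p$, with probability at least $1/2$. This is the $\eps$-net theorem \cite{BEHW}; see \cite{Na} for its use in convex approximation.
\end{itemize}

\section{Proofs}

We begin by translating between samples and caps.

\begin{lemma}\label{caps}
Let $\mu$ be centered and log-concave, and let $\eps\in(0,1)$.

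{\rm(i)} Suppose that $n$ and $K$ satisfy (\ref{free}), or that $n=N(\mu,\eps)\geq\exp(3\eps^{-2})$ and $K=(1+\eps)\E P_n$. Then $0\in\mathrm{int}(K)$, $\mu(K)\geq1/2$, and every $\eps$-cap of $K$ has $\mu$-mass at least $1/(4n)$.

{\rm(ii)} Suppose that $\eps<1/2$, that $\mu$ is supported in $K$, and that every $(\eps-\eps^2)$-cap of $K$ has mass at least $p$. Then $M(\mu,\eps)$ and $N(\mu,\eps)$ are at most $Cdp^{-1}\log(1/(p\eps))$.

{\rm(iii)} If $n$ i.i.d. points meet all of $J$ disjoint sets, each of mass at most $q\leq1/2$, with probability at least $1/2$, then $n\geq\log(J/2)/(2q)$.
\end{lemma}

\begin{proof}
(i) In both cases $\mu(K)^n\geq1/2$. In the first, $(1-\eps)K\subseteq K$ gives $0\in K$, so $0\in P_n\subseteq K$ with positive probability. Almost surely no $X_i$ lies on $\partial K$, hence $0\in\mathrm{int}(K)$. The sample meets any given $\eps$-cap with probability at least $1/2$, and the union bound applies.

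In the second case $0\in\mathrm{int}(K)$ because $h_K(\theta)>0$ for $\theta\neq0$. By \cite[Lemma 4]{FV}, for $n\geq12$ and $0<t<1$,
\[
\Prob\{h_{P_n}(\theta)\geq(1-t)h_{\E P_n}(\theta)\}\geq1-\exp(-n^{t/2}/3).
\]
For $t=\eps^2$ the right side exceeds $3/4$. Hence the sample meets $K(\theta,\eps)$ with probability at least $1/4$.

(ii) Let $t=\eps-\eps^2$ and $n=\lceil Cdp^{-1}\log(1/(p\eps))\rceil$. By (e), $(1-t)K\subseteq P_n\subseteq K$ with probability at least $1/2$. Bound $h_{P_n}(\theta)$ below by $(1-t)h_K(\theta)$ if one of $X_2,\ldots,X_n$ lies in $K(\theta,t)$, and by $\ip{\theta}{X_1}$ otherwise. Since $\E X_1=0$ and $(1-p)^{n-1}\leq\eps^3/2$,
\[
h_K\geq h_{\E P_n}\geq(1-t)(1-\eps^3/2)h_K\geq h_K/(1+\eps).
\]
Both claims follow.

(iii) Let $U$ count the sets that are missed. Their indicators are pairwise negatively correlated, so $\mathrm{Var}\,U\leq\E U$. Chebyshev's inequality gives $2\geq\E U\geq Je^{-2qn}$.
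\end{proof}

\begin{lemma}\label{entropy}
Let $\sigma$ have log-concave density $e^{-V}$ supported in a convex body $K$ with $0\in\mathrm{int}(K)$. Suppose that every $\eps$-cap of $K$ has mass at least $e^{-L}$, and put $\eta=-\log(1-\eps)$. Then
\[
e^{2L}\geq\eta^{-d}\max\{\kappa^d,(4\pi)^{-d}\mathcal V(\sigma)\}.
\]
\end{lemma}

\begin{proof}
By (\ref{squeeze}), $Z(s)=\int e^{-\psi_s}$ is finite. Let $\xi=\xi_s$ have density $e^{-\psi_s}/Z(s)$, and put
\[
Y=\nabla\psi_s(\xi),\qquad\tau=\nabla^2\psi_s(\xi),\qquad D(s)=\E I(s\xi).
\]
Thus $Y$ and $\tau/s$ are the mean and covariance of $\sigma_{s\xi}$, and both are bounded. Integration by parts shows that $\tau$ is a Stein kernel for $Y$ and that $\E\ip\xi Y=d$. In particular $D(s)=s(d-\E\psi_s(\xi))$.

Now $I(x)$ equals $\int Vd\sigma_x$ minus the differential entropy of $\sigma_x$. Apply Jensen's inequality to the first term, and bound the entropy by that of a Gaussian with the same covariance. At $x=s\xi$ this gives $I(s\xi)\geq V(Y)-\frac12\log\det(2\pi e\tau/s)$. Both $V(Y)$ and $-\log\det\tau$ are bounded below, so both are integrable, and
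\begin{equation}\label{Dlower}
D(s)\geq\frac d2\log\frac{s}{2\pi e}+\frac12\E[2V(Y)-\log\det\tau].
\end{equation}

The last expectation is at least $d\log(4\pi e\kappa)$ by definition. For a second bound, let $H=\E\psi_s(\xi)+\log Z(s)$ be the entropy of $\xi$. Since $\nabla\psi_s$ is a diffeomorphism onto its image, $Y$ has entropy $H+\E\log\det\tau$. By Gibbs' inequality this is at most $\E V(Y)$. Moreover $\E\psi_s^*(Y)=d-\E\psi_s(\xi)$, so (d) gives $H+\E V(Y)\geq d+\log\mathcal V(\sigma)$. Together these yield
\[
\E[2V(Y)-\log\det\tau]\geq d+\log\mathcal V(\sigma).
\]
Hence $D(s)\geq\frac d2\log(2As)$ for all $s>0$, where $A=\max\{\kappa,\mathcal V(\sigma)^{1/d}/(4\pi)\}$.

By (\ref{deriv}), $(\log Z)'(s)=-D(s)/s^2$. Using (\ref{squeeze}) twice,
\begin{equation}\label{integrated}
\int_s^\infty\frac{D(r)}{r^2}\,dr\leq\log\frac{Z(s)}{\int e^{-h_K}}\leq\frac Ls+d\eta .
\end{equation}
Therefore $\frac d2(\log(2As)+1)\leq L+sd\eta$. Take $s=1/(2\eta)$.
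\end{proof}

\begin{proof}[Proof of Theorem \ref{mahler}]
Let $n$ and $K$ satisfy (\ref{free}), and let $\sigma$ be $\mu$ conditioned on $K$. By Lemma \ref{caps}(i), Lemma \ref{entropy} applies with $e^L=4n$. The density of $\sigma$ is at most twice that of $\mu$, so $\mathcal V(\sigma)\geq\mathcal V(\mu)/2$. This proves the bound for $M$.

If $\eps\leq c$ and $d\geq\eps^{-2}$, it follows that
\[
N(\mu,\eps)\geq M(\mu,2\eps)\geq\tfrac16(\beta/(16\pi\eps))^{d/2}\geq e^{3d}\geq\exp(3\eps^{-2}).
\]
The second case of Lemma \ref{caps}(i) now allows the same argument for $N$. In this range Lemma \ref{entropy} also gives
\begin{equation}\label{Nlower}
N(\mu,\eps)\geq\tfrac14(\kappa/\eta)^{d/2}.
\end{equation}
\end{proof}

The next lemma reverses this argument, turning a Stein kernel into a body with large caps.

\begin{lemma}\label{construct}
Let $r>\kappa$. If $t>0$ is small enough in terms of $r$, and $d$ is large enough in terms of $r$ and $t$, there is a convex body $K\subset\R^d$ all of whose $t$-caps have volume at least $(t/r)^{d/2}|K|$. The origin is the only point fixed by all linear symmetries of $K$.
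\end{lemma}

\begin{proof}
Choose $r_0<r$ and $m,Y,\tau,V$ as in (\ref{kappa}) with
\begin{equation}\label{choice}
\E[2V(Y)-\log\det\tau]<m\log(4\pi er_0).
\end{equation}
The convex functions $V_R(y)=\inf_z(V(z)+R|y-z|)$ increase to $V$ as $R\to\infty$, and $\int e^{-V_R}\to1$. After normalizing, we may therefore assume that $V$ is $R$-Lipschitz.

Fix a small $\delta>0$. Let $\gamma,\gamma',\gamma''$ be standard Gaussian vectors in $\R^m$, independent of each other and of $(Y,\tau)$. Set
\[
U=Y+\delta\gamma,\qquad U'=(1-t)U+(2t\tau)^{1/2}\gamma'+\delta\sqrt{2t-t^2}\,\gamma''.
\]
Let $\Phi$ be the class of convex $1$-Lipschitz functions on $\R^m$ that vanish at $0$. For $\varphi\in\Phi$, the function $u=\E\varphi(\cdot+\delta\gamma)$ has derivatives of orders one to three bounded in terms of $m$ and $\delta$ alone. With $\Delta=-tY+(2t\tau)^{1/2}\gamma'$, Taylor's formula gives
\begin{align*}
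\E\varphi(U')-\E\varphi(U)&=\E[u(Y+\Delta)-u(Y)]\\
&=t\,\E[\mathrm{tr}(\tau\nabla^2u(Y))-\ip{Y}{\nabla u(Y)}]\\
&\quad+O\left(t^2+\E\min\{|\Delta|^2,|\Delta|^3\}\right).
\end{align*}
The main term vanishes by (\ref{stein}), and the error is $o(t)$ by dominated convergence. Thus for all small $t$,
\begin{equation}\label{stationary}
\E\varphi(U')\leq\E\varphi(U)+t\delta/4\qquad\text{for all }\varphi\in\Phi.
\end{equation}

Fix such a $t$, and for large $k$ define
\[
A=\Big\{y\in(\R^m)^k:\ \frac1k\sum_{i=1}^k\varphi(y_i)\leq\E\varphi(U)+\delta\ \text{ for all }\varphi\in\Phi\Big\}.
\]
This convex body is invariant under permutations of the $y_i$. It contains the ball of radius $\delta$ about $0$ and has diameter $O(k)$. Taking $\varphi=(V-V(0))/R$ and using $\int_Ae^{-\sum V(y_i)}dy\leq1$, we get
\begin{equation}\label{volA}
\log|A|\leq k\left(\E V(Y)+R\delta(1+\sqrt m)\right).
\end{equation}

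We now bound $|A(\theta,t)|$ from below. By symmetry and continuity, we may assume that $\theta_1,\ldots,\theta_k\in\R^m$ are distinct and that $\max_i|\theta_i|=|\theta_1|=1$. Choose $a\in\R^k$ to minimize $\E\varphi_0(U)+\frac1k\sum a_i$, where $\varphi_0=\max_i(\ip{\theta_i}{\cdot}-a_i)$. A minimizer exists because this expression is unchanged by adding a constant to all $a_i$, and is coercive modulo constants. We may arrange that $\varphi_0(0)=0$. Differentiating in $a_i$ shows that the cell $\Omega_i$ on which the $i$th term is largest has $\Prob\{U\in\Omega_i\}=1/k$.

Let $(\tau_i,U_i,U_i')$, $i\leq k$, be independent, the $i$th triple having the law of $(\tau,U,U')$ given $U\in\Omega_i$. For $y\in A$ we have $\ip\theta y\leq\sum(\varphi_0(y_i)+a_i)$, and so
\[
h_A(\theta)\leq\sum_i\E\ip{\theta_i}{U_i}+k\delta .
\]
The laws of the $k$ triples average to the law of $(\tau,U,U')$. By Chebyshev's inequality and truncation, the empirical mean of any integrable function of the triples therefore converges in probability to its expectation, uniformly in $\theta$. For the functions $\varphi(U')$ the convergence is also uniform in $\varphi\in\Phi$, because $\E|U'|^2<\infty$ and $\Phi$ is totally bounded in the norm $\sup|\varphi(y)|/(1+|y|^2)$.

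Consider the random vector
\[
X=(U_1',\ldots,U_k')+(1-t/2)k\delta\,(\theta_1,0,\ldots,0).
\]
The shift increases $\frac1k\sum\varphi(U_i')$ by at most $(1-t/2)\delta$, so (\ref{stationary}) gives $\Prob\{X\in A\}\to1$. Also $\ip\theta X$ has mean at least $(1-t)h_A(\theta)+tk\delta/2$ and variance at most $k\E|U'|^2$. Hence $\Prob\{X\in A(\theta,t)\}\to1$, uniformly in $\theta$.

For large $k$ we may thus fix values of $(\tau_i,U_i)_1^k$ for which this event has conditional probability at least $1/2$ and $\sum\log\det\tau_i\geq k(\E\log\det\tau-\delta)$. Conditionally, $X$ is Gaussian, with block diagonal covariance $\Sigma$ whose blocks dominate $2t\tau_i$. The smallest set of Gaussian measure $1/2$ is an ellipsoid of volume $e^{o(k)}\det(2\pi e\Sigma)^{1/2}$. Therefore
\[
\log|A(\theta,t)|\geq\frac k2\left(m\log(4\pi et)+\E\log\det\tau-2\delta\right).
\]
If $\delta$ was chosen small enough, (\ref{choice}) and (\ref{volA}) give $|A(\theta,t)|\geq(t/r_0)^{mk/2}|A|$.

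Finally, let $A'$ be the orthogonal projection of $A$ onto $\{\sum y_i=0\}$. Its caps are projections of caps of $A$. The fibers of $A$ have volume $O(k^m)$, and those over $(1-1/k)A'$ contain $m$-dimensional balls of radius $\delta/k$. So passing to $A'$ costs only a factor polynomial in $k$ in the relative volume of a cap. Write $d=m(k-1)+j$ with $0\leq j<m$, and put $K=A'\times[-1,1]^j$. A $t$-cap of a product contains a product of $t$-caps, so this costs at most a further factor $(2/t)^m$. Since $r_0<r$, both losses are absorbed for large $d$. Permutations of the $y_i$ and reflections of the cube fix only the origin.
\end{proof}

Applying Lemma \ref{entropy} to these bodies, and letting $t\to0$ and then $r\to\kappa$, gives $\kappa\geq\beta/(4\pi)>0$.

For an upper bound, take $m=1$ and let $Y+1$ have the gamma distribution with shape $a$ and mean $1$. Then $\tau=(Y+1)/a$ is a Stein kernel for $Y$, and $\E\log\tau=\Gamma'(a)/\Gamma(a)-2\log a$. Let $V(y)=y+1$ for $y\geq-1$ and $V=\infty$ elsewhere, so that $\E V(Y)=1$. With $a=2/3$ we have $\Gamma'(a)/\Gamma(a)=-1.3182\ldots$, and therefore
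\begin{equation}\label{kbounds}
\frac{\beta}{4\pi}\leq\kappa\leq\frac{e^{2.3183}}{9\pi}<0.36 .
\end{equation}

Lemma \ref{construct} controls caps of one width. We now smooth the body so as to control all sufficiently small widths, with almost no loss in the constant.

\begin{lemma}\label{smooth}
For each $r>\kappa$ there is $\eps_1>0$ with the following property. For all large $d$ there is a centered convex body $K'\subset\R^d$ such that for every $\eps\leq\eps_1$, all $\eps$-caps of $K'$ have volume at least $(\eps/r)^{(d+1)/2}|K'|$.
\end{lemma}

\begin{proof}
Fix $r_0\in(\kappa,r)$. Take $K$ from Lemma \ref{construct} for $r_0$ and a small $t$, let $\sigma$ be uniform on $K$, and put $L=\frac d2\log(r_0/t)$. Throughout, $\eps\leq\eps_1=t^3$, and $o(d)$ denotes a quantity whose ratio to $d$ is uniformly small once $t$ is small and $d$ is large in terms of $t$. Set
\[
s_*=\frac1{2t},\qquad J=\lceil1/t\rceil,\qquad s_j=\frac{Js_*}{j},\qquad\psi=\frac1J\sum_{j=1}^J\psi_{s_j},
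\]
and define
\[
K'=\{y:\ip xy\leq d\text{ whenever }\psi(x)\leq d\}.
\]
By (\ref{squeeze}), $K'$ is a convex body contained in $K$. It inherits the symmetries of $K$, so it is centered. Every direction contains a vector $\theta$ with $\psi(\theta)=d$. Fix one. Then $h_{K'}(\theta)=d$, and (\ref{squeeze}) gives $h_K(\theta)=d+o(d)$.

The points $s_j$ are the left endpoints of $J$ intervals of equal mass for the probability measure $s_*s^{-2}ds$ on $[s_*,\infty)$. As $I(s\theta)$ increases with $s$, (\ref{deriv}) and (\ref{squeeze}) give
\begin{equation}\label{averageI}
\frac1J\sum_jI(s_j\theta)\leq s_*(h_K(\theta)-\psi_{s_*}(\theta))\leq L+\frac d2+o(d).
\end{equation}

Fix $j$, and write $x=s_j\theta$, $\bar y=\nabla\Lambda(x)$ and $\rho=s_j\eps\leq t$. Consider the compact convex subset of $K$ given by
\[
B_j=\{y:\Lambda^*(y)+\Lambda(x)-\ip xy\leq\rho d\}.
\]
The function defining $B_j$ is the Legendre transform of $\Lambda(x+\cdot)-\Lambda(x)$, the logarithmic Laplace transform of $\sigma_x$. By (c) applied to $\sigma_{(1+\lambda)x}$, the second derivative of $\lambda\mapsto\Lambda((1+\lambda)x)$ is at most $4d$ for $|\lambda|\leq1/2$. Hence $\lambda\ip{x}{y-\bar y}\leq\rho d+2d\lambda^2$ on $B_j$. Taking $\lambda=\pm\sqrt\rho$,
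\begin{equation}\label{thin}
|\ip{x}{y-\bar y}|\leq3d\sqrt\rho\qquad(y\in B_j).
\end{equation}

To estimate $|B_j|$, let $\gamma$ be a standard Gaussian vector in $\R^d$ and let $T$ be the Knothe map carrying its law to $\sigma_x$. Thus $T_i(z)$ depends only on $z_1,\ldots,z_i$, is continuously differentiable and strictly increasing in $z_i$, and
\[
\sum_i\log\partial_iT_i(z)=-\frac{|z|^2}2-\frac d2\log(2\pi)+\log|K|-I(x)-\ip{x}{T(z)-\bar y}.
\]
The map $g(a)=\E T(\gamma+a)$ is smooth and triangular, with $\partial_ig_i(a)=\E\partial_iT_i(\gamma+a)>0$. It is therefore injective. The law of $T(\gamma+a)$ has relative entropy at most $|a|^2/2$ with respect to $\sigma_x$. By the Gibbs variational principle, its mean $g(a)$ lies in $B_j$ whenever $|a|^2\leq2\rho d$. For such $a$, Jensen's inequality and (\ref{thin}) give
\[
\log\det\nabla g(a)\geq\log|K|-I(x)-\frac d2\log(2\pi e)-\rho d-3d\sqrt\rho .
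\]
The ball $\{|a|^2\leq2\rho d\}$ has volume $(4\pi e\rho)^{d/2}e^{o(d)}$, so
\[
\log|B_j|\geq\log|K|-I(s_j\theta)+\frac d2\log(2s_j\eps)-o(d).
\]
Let $B=\frac1J\sum B_j\subseteq K$. We have $\frac1J\sum\log(J/j)\to1$ as $t\to0$. The Brunn--Minkowski inequality and (\ref{averageI}) thus yield
\[
|B|\geq e^{-o(d)}(\eps/r_0)^{d/2}|K|.
\]

Let $y\in B$ and $w=\ip\theta y$. Since $\psi_s^*=\Lambda^*/s$, averaging the inequalities that define the $B_j$ gives $0\leq\psi^*(y)\leq w-d+\eps d$. It follows that $w\geq(1-\eps)d$, and that $\ip zy\leq w+\eps d\leq w/(1-\eps)$ whenever $\psi(z)\leq d$. Thus $(1-\eps)(d/w)y$ belongs to $K'$ and lies in the base of the cap $K'(\theta,\eps)$.

Since $w\leq h_K(\theta)=d+o(d)$, this base has $(d-1)$-volume at least $e^{-o(d)}$ times that of any section of $B$ orthogonal to $\theta$. By (\ref{thin}), $B$ has width at most $6d\sqrt\eps/|\theta|$ in direction $\theta$. The cap contains a cone of height $\eps d/|\theta|$ over its base. Therefore $|K'(\theta,\eps)|\geq e^{-o(d)}\sqrt\eps\,|B|$. As $|K'|\leq|K|$ and $r_0<r$, the lemma follows.
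\end{proof}

It remains to supply the factor $\eps^{-1/2}\log(1/\eps)$ that is missing from Lemma \ref{entropy}.

\begin{lemma}\label{lower}
Let $d\geq2$, $\eps\leq1/8$ and $\ell=\log(1/\eps)$. Every centered log-concave $\mu$ on $\R^d$ satisfies
\[
M(\mu,\eps)\geq d^{-C}e^{-Cd\eps\ell}\,(\kappa/\eps)^{(d+1)/2}\,\ell .
\]
\end{lemma}

\begin{proof}
We may assume that $\mu$ has identity covariance. Let $n$ and $K$ satisfy (\ref{free}), let $\sigma$ be $\mu$ conditioned on $K$, and put $h=h_K$ and $L=\log(4n)$. Keep the notation of Lemma \ref{entropy} and its proof. Since $\kappa<1$, we may assume that
\begin{equation}\label{assume}
L\leq\frac{d+1}2\ell+\log\ell\leq d\ell .
\end{equation}

\emph{Step 1: improving the Stein kernel.} For $s\geq1$ put
\[
G(s)=s\E[h(\xi)-\ip\xi Y]=s(\E h(\xi)-d),\qquad\zeta=1-\|Y\|_K>0 .
\]
Then $\E[h(\xi)\zeta]\leq G(s)/s$. Since $\ip{x}{\nabla\psi_s(x)}\leq h(x)$, integration by parts along rays gives $(d-1)\E[1/h(\xi)]\leq1$. By the Jensen and Cauchy--Schwarz inequalities,
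\[
\E\log\zeta\leq2\log\E\sqrt\zeta\leq\log(G(s)/s).
\]
By (b) applied to an affine image of $\sigma_{s\xi}$, the body $K$ contains $Y+\frac19(\tau/s)^{1/2}B^d$. If $Y\neq0$, the point $Y/(1-\zeta)$ lies on $\partial K$, hence outside the interior of this ellipsoid. So in all cases $\ip{\tau^{-1}Y}{Y}\geq(1-\zeta)^2/(81s\zeta^2)$, and $1+\ip{\tau^{-1}Y}{Y}\geq1/(162s\zeta^2)$. Consequently
\begin{equation}\label{gain}
\E\log(1+\ip{\tau^{-1}Y}{Y})\geq\log s-2\log G(s)-C .
\end{equation}

Let $R$ be uniform on $[1-1/d,1+1/d]$ and independent of $\xi$. Then $\tau_R=(d^{-2}-(R-1)^2)/2$ is a Stein kernel for $R-1$. Writing $RY=Y+(R-1)Y$ and applying (\ref{stein}) in each variable shows that $\tau'=R\tau+\tau_RYY^T$ is a Stein kernel for $RY$. Hence $a^2\tau'$ is one for $aRY$, where $a=d/(d+1)$. By (a), $V(0)\leq\inf V+d$, so convexity gives $V(aRY)\leq V(Y)+2$. Since $\tau_R\leq R$,
\[
\det(a^2\tau')\geq(a^2R)^d\,\frac{\tau_R}{R}\,(1+\ip{\tau^{-1}Y}{Y})\det\tau .
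\]
Here $(a^2R)^d\geq c$ and $\E\log(\tau_R/R)\geq-C\log d$. Insert the pair $(aRY,a^2\tau')$ into (\ref{kappa}), and use (\ref{gain}) and (\ref{Dlower}). The result is
\begin{equation}\label{Dbetter}
D(s)\geq\frac{d+1}2\log(2\kappa s)-\log G(s)-C\log d\qquad(s\geq1).
\end{equation}

\emph{Step 2: a random cap is small.} From now on $s=1/(2\eps)$, $\xi=\xi_s$, $D=D(s)$ and $G=G(s)$. Let $\alpha$ be the middle term of (\ref{integrated}). By (\ref{assume}), $\alpha\leq Cd\eps\ell$. For $r\geq s$, the density of $\xi_r$ is at most $e^\alpha$ times that of $\xi$. Also $h(x)-\ip{x}{\nabla\Lambda(rx)}$ is nonnegative and decreasing in $r$. Hence $G(r)\leq e^\alpha(r/s)G$.

Jensen's inequality gives $\alpha\leq\E[h(\xi)-\psi_s(\xi)]=(D+G)/s$. Inserting (\ref{Dbetter}) into the integral in (\ref{integrated}), we obtain
\begin{equation}\label{DG}
D+G\geq\frac{d+1}2\log\frac\kappa\eps+\frac d2-\log G-\alpha-C\log d .
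\end{equation}
Put $F(x)=s(1-\eps)h(x)-\Lambda(sx)$. By Markov's inequality,
\begin{equation}\label{chernoff}
e^{-L}\leq\sigma(K(x,\eps))\leq e^{-F(x)},\qquad\sigma(K(x,4\eps))\leq e^{-F(x)+3h(x)/2}.
\end{equation}
We have $\E F(\xi)=D+(1-\eps)G-d/2$. If $G\leq d$, estimate this by (\ref{DG}). If $G>d$, use (\ref{Dbetter}) and $3G/8\geq\log G$. In either case
\[
\E F(\xi)\geq L_0+1,\qquad\text{where}\quad L_0=\frac{d+1}2\log\frac\kappa\eps-C_1(\log d+d\eps\ell).
\]
As $F\leq L$, we get $4n\geq e^{L_0}$. This proves the lemma when $\ell\leq C_2d^8$.

Assume from now on that $\ell>C_2d^8$, with $C_2$ large. Call $x\neq0$ \emph{light} if $F(x)\geq L_0$ and $h(x)\leq\sqrt\ell$. By (\ref{assume}), $L-L_0\leq\log\ell+Cd\leq C\ell^{1/8}$, so $\Prob\{F(\xi)\geq L_0\}\geq c\ell^{-1/8}$. Since $D\geq0$ we have $\E\psi_s(\xi)\leq d$, and (\ref{squeeze}) gives $\E h(\xi)\leq Cd$. Thus $\Prob\{h(\xi)>\sqrt\ell\}\leq C\ell^{-3/8}$, and
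\begin{equation}\label{light}
\Prob\{\xi\text{ is light}\}\geq1/\ell .
\end{equation}

\emph{Step 3: many small caps are disjoint.} We claim that for every $z\in K$,
\begin{equation}\label{dual}
\Prob\{z\in K(\xi,4\eps)\}\leq e^{\sqrt\ell}\sqrt\eps .
\end{equation}
The event says that $\xi/h(\xi)$ lies in $Q=\{y\in K^\circ:\ip zy\geq1-4\eps\}$. Let $S=\mathrm{conv}(Q\cup-Q)$. By (\ref{squeeze}) and integration along rays, its probability is at most
\[
e^{L/s}(1-\eps)^{-d}|S|/|K^\circ|\leq C^d|S|/|K^\circ|.
\]
We may assume that $|S|>0$. Let $y_0$ be the centroid of $Q$ in its affine hull, and let $w\in K(y_0,\eps)$. The affine function $1-\ip w\cdot$ is nonnegative on $Q$ and at most $5\eps$ at the centroid, so it is at most $5(d+1)\eps$ on $Q$. It follows that
\[
K(y_0,\eps)\subseteq z+5(d+1)\eps S^\circ .
\]
This cap has $\mu$-mass at least $e^{-L}$. The density bound in (b) and Santal\'o's inequality $|S||S^\circ|\leq(2\pi e/d)^d$ therefore give $|S|\leq(C\sqrt d\,\eps)^de^L$. The tail bound in (b), together with the lower bound on the mass of caps, gives $K\subseteq4LB^d$. Hence $|K^\circ|\geq(4L\sqrt d)^{-d}$. By (\ref{assume}), the probability is at most $(Cd^2\ell)^d\ell\,\eps^{(d-1)/2}$, which implies (\ref{dual}).

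Suppose that $K(x,\eps)$ meets $K(x',\eps)$, and normalize so that $h(x)=h(x')=1$. Then $h(x+x')\geq2(1-\eps)$, so $\ip{x+x'}{\cdot}\geq2-4\eps$ on $K(x+x',\eps)$. This cap therefore lies in $K(x,4\eps)\cap K(x',4\eps)$, and the intersection has mass at least $e^{-L}$. For light $x$, Markov's inequality, Fubini's theorem, (\ref{dual}) and (\ref{chernoff}) now give
\[
\Prob\{K(\xi,\eps)\cap K(x,\eps)\neq\emptyset\}\leq e^L\sigma(K(x,4\eps))\,e^{\sqrt\ell}\sqrt\eps\leq e^{3\sqrt\ell}\sqrt\eps .
\]
Take a maximal family of disjoint $\eps$-caps defined by light vectors. The $\eps$-cap of any light vector meets one of them. By (\ref{light}), their number is at least $\ell^{-1}e^{-3\sqrt\ell}\eps^{-1/2}\geq2\eps^{-1/4}$, and each has $\sigma$-mass at most $e^{-L_0}\leq1/2$. Conditionally on $P_n\subseteq K$, the points $X_i$ are i.i.d. with law $\sigma$, and they meet all of these caps with probability at least $1/2$. Lemma \ref{caps}(iii) gives $n\geq e^{L_0}\ell/8$.
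\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
For $\eps\leq1/16$ the lower bounds follow from Lemma \ref{lower}, since $\kappa>0$ and $N(\mu,\eps)\geq M(\mu,2\eps)$. For larger $\eps$ they are trivial if $c$ is small. Comparing a $t$-cap of $B^d$ with a cone and a cylinder shows that
\begin{equation}\label{ballcap}
|B^d(\theta,t)|/|B^d|=d^{O(1)}\,t\,(2t-t^2)^{(d-1)/2}\qquad(0<t<1).
\end{equation}
Lemma \ref{caps}(ii) now gives the upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The bounds on $\kappa$ are (\ref{kbounds}). All the upper bounds follow from Lemma \ref{caps}(ii), combined with Lemma \ref{smooth} or with (\ref{ballcap}). The lower bound for $M_d$ is Lemma \ref{lower}. When $d\geq\eps^{-2}$ we have $\eps^{-1/2}\log(1/\eps)=e^{o(d)}$. In that range the lower bounds for $N$ follow from (\ref{Nlower}) and from Theorem \ref{mahler}, since $\mathcal V(B^d)=(2\pi+o(1))^d$.

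Finally, let $n=M(B^d,\eps)$ and let $K$ satisfy (\ref{free}). By Theorem \ref{order} we may assume that $n\geq\eps^{-2}$. Since $|K\cap B^d|\geq2^{-1/n}|B^d|$, Urysohn's inequality shows that the spherical average of $h_{K\cap B^d}$ is at least $1-\eps^2/2$. Thus $h_K\geq1-\eps^2$ on at least half of the sphere, and hence on at least half of some great circle. On the event in (\ref{free}), the sample meets $B^d(\theta,\eps+\eps^2)$ for every such $\theta$. Among these caps we can choose $c\eps^{-1/2}$ disjoint ones. Apply Lemma \ref{caps}(iii) and (\ref{ballcap}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{perm}]
Let $k=d+1$. Divide $[-1,1]$ into $k$ equal intervals, with midpoints $v_i=(2i-1-k)/k$. We realize $\Pi_d$ in $E=\{x\in\R^k:\sum x_i=0\}$ as the convex hull of the permutations of $v$. For $\theta\in E$ its support function is
\[
h(\theta)=\frac1k\sum_{i<j}|\theta_i-\theta_j|\geq\frac12\|\theta\|_1 .
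\]
The spanning tree formula for the volume of the permutohedron, see \cite{Po}, gives $|\Pi_d|=(2/k)^dk^{k-2}\sqrt k=2^d/\sqrt k$. On the cone $\theta_1\leq\cdots\leq\theta_k$, use the coordinates $g_j=\theta_{j+1}-\theta_j$. Then $d\theta=dg/\sqrt k$ and $h=\frac1k\sum j(k-j)g_j$, so
\[
\mathcal V(\Pi_d)=|\Pi_d|\int_Ee^{-h}=\frac{2^d}{\sqrt k}\cdot\frac{k!\,k^d}{\sqrt k\,(d!)^2}=\frac{(2k)^d}{d!}=(2e+o(1))^d .
\]
Theorem \ref{mahler} gives the lower bounds.

For the upper bounds, let $Z$ be uniform on $S^2$, and given $Z$ let $Z'\in S^2$ have density proportional to $e^{\lambda\ip{Z}{\cdot}}$. The first coordinates $U=\cos\Theta$ and $U'=\cos\Theta'$ of $Z$ and $Z'$, with $\Theta,\Theta'\in[0,\pi]$, are both uniform on $[-1,1]$. Moreover $\E[U'\mid U]=(1-t)U$, where $t=1+1/\lambda-\coth\lambda\sim1/\lambda$ as $\lambda\to\infty$. The conditional density of $U'$ given $U$ is
\[
\rho(U,U')=\frac{\lambda e^{\lambda UU'}}{2\sinh\lambda}\cdot\frac1{2\pi}\int_0^{2\pi}e^{x\cos\phi}d\phi,\qquad x=\lambda\sin\Theta\sin\Theta'.
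\]
The second factor equals $(2\pi x)^{-1/2}e^{x+w(x)}$, where $w$ is bounded above and tends to $0$ at infinity. Therefore
\[
\log\rho=\frac12\log\frac{\lambda}{2\pi\sin\Theta\sin\Theta'}-\lambda(1-\cos(\Theta-\Theta'))+w(x)-\log(1-e^{-2\lambda}).
\]
We have $\E\log\sin\Theta=\log2-1$, and $\sqrt\lambda(\Theta'-\Theta)$ converges in law to a standard Gaussian. Fatou's lemma gives
\begin{equation}\label{info}
\E\log(2\rho)\leq\frac12\log\frac{e}{2\pi t}+o(1)\qquad(t\to0).
\end{equation}

Fix a small $t$ and put $\delta=t^2$. Let $(U_i,U_i')$, $i\leq k$, be independent, the $i$th pair having the law of $(U,U')$ given that $U$ lies in the $i$th interval. Then $X=(U_i')_1^k$ has mean $(1-t)v$. As in Lemma \ref{construct}, these pairs obey the law of large numbers. With probability tending to $1$ as $k\to\infty$, the increasing rearrangement of $X$ is thus within $\delta$ of $v$ in every coordinate, and
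\[
\sum_i\log\rho(U_i,U_i')\leq k(\E\log\rho+\delta).
\]
Since $\|\cdot\|_1\leq2h$ on $E$, the first property places the orthogonal projection of $X$ onto $E$ inside $(1+2\delta)\Pi_d$.

By symmetry it suffices to consider increasing $\theta\in E$ with $h(\theta)=\ip\theta v=1$. Then $\ip\theta X\leq2$ and $\E\ip\theta X=1-t$, so $\Prob\{\ip\theta X\geq1-t-\delta\}\geq\delta/2$. For large $k$ we can fix $(U_i)_1^k$ so that all three properties hold with conditional probability at least $\delta/4$. The corresponding values of $X$ form a subset of $[-1,1]^k$ of volume at least $(\delta/4)e^{-k(\E\log\rho+\delta)}$.

Projecting this set onto $E$ divides its volume by at most $2\sqrt k$. After scaling by $(1+2\delta)^{-1}$, the projection lies in $\Pi_d(\theta,t+3\delta)$. Hence
\[
|\Pi_d(\theta,t+3\delta)|/|\Pi_d|\geq(\delta/4)\exp\left(-k(\E\log(2\rho)+3\delta)\right).
\]
Choose $t$ with $t+3t^2=\eps-\eps^2$. Lemma \ref{caps}(ii) and (\ref{info}) complete the proof.
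\end{proof}

\end{document}
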